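# Signed Poisson Decompositions of Spatial Point Processes, with Applications to Semiparametric Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that many non-Poisson point processes are, on every bounded window, exactly equal to a signed sum of mutually dependent Poisson processes with summable intensities. This holds for three families:

- all processes whose integrated factorial cumulants grow at most factorially, including Thomas, Hawkes and low-activity repulsive Gibbs processes;
- all determinantal processes with a continuous Hermitian kernel;
- log-Gaussian Cox processes with bounded intensity and a polynomially decaying moving-average kernel.

The construction starts from random thinning. It transfers any Poisson maximal inequality that scales as a power of the intensity, for an arbitrary function class and at the price of a constant. In the log-Gaussian case the power must exceed a threshold set by the decay. Under the cumulant condition, the comparison is two-sided and gives a Talagrand-type deviation inequality, and factorial growth cannot be relaxed. Under complexity conditions that involve only the Poisson process, we deduce convergence rates for nonparametric intensity estimators and asymptotic linearity of the cross-fitting estimator of Lin and Kang with a general link.

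*Keywords:* Empirical processes, factorial cumulants, quasi-infinite divisibility, semiparametric point processes, thinning.

## 1 Introduction

Spatial point processes relate the locations of events, such as trees or crimes, to spatial covariates. For a parametric intensity, the Poisson likelihood gives a consistent and asymptotically Normal estimator even when the process $X$ is not Poisson [Waagepetersen and Guan, 2009]. Lin and Kang [2024] studied the semiparametric intensity

$$\lambda(u)=\Psi\{\tau_\theta(y(u)),\eta(z(u))\},\tag{1}$$

where $y$ and $z$ are covariate maps, $\theta$ is the target and $\eta$ is an unknown function. They split $X$ into $V$ folds by random thinning and cross-fit. The folds of a Poisson process are independent, and this drives their proof. For other processes they obtain asymptotic Normality only with a log-linear intensity, and nuisance rates only for a kernel estimator. Both restrictions remain in Lin et al. [2025].

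The obstacle is common to most nonparametric work with point patterns. One has to control

$$\sup_{f\in\mathcal F}\Big|\sum_{u\in X}f(u)-\int f(u)\lambda(u)\,du\Big|\tag{2}$$

over a large class $\mathcal F$. For a Poisson process, the whole theory of i.i.d. empirical processes applies [van der Vaart and Wellner, 1996, Reynaud-Bouret, 2003]. For dependent data, parts of that theory have been rebuilt for particular classes, such as VC classes [Arcones and Yu, 1994], classes with small bracketing entropy [Doukhan et al., 1995], and finitely parametrized classes under determinantal sampling [Bardenet et al., 2024]. Dagan et al. [2019] allow general classes but need a Dobrushin-type smallness condition.

This paper shows that, for the standard spatial models, the Poisson theory can be used directly. We prove the almost sure identity

$$X=\pm P_1\pm P_2\pm P_3\pm\cdots,\tag{3}$$

where $P_j$ is a Poisson process with intensity at most $a_j\lambda$. The weights $a_j$ do not depend on the window, and $\sum_j a_j^\gamma<\infty$ for the exponents $\gamma$ in Table 1. The $P_j$ depend on one another, but (2) is a seminorm, so the triangle inequality needs only their marginal laws. The argument uses no entropy condition and loses no logarithm, and the clustering may be strong.

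| Point process | Condition | Exponents $\gamma$ | Deviation inequality |
|---|---|---|---|
| Poisson cluster (Thomas, Hawkes) | cluster size has an exponential moment | all $\gamma>0$ | ✓ |
| Repulsive pairwise Gibbs | low activity | all $\gamma>0$ | ✓ |
| Determinantal | continuous Hermitian kernel | all $\gamma>0$ | ✓ for integrable kernels |
| Log-Gaussian Cox in $\mathbb R^d$ | kernel tail $O(r^{-\beta})$ in $L^2$ | $\gamma>\max(0,1-\beta/d)$ | not proved |

*Table 1: Summary of results. Each row includes all inhomogeneous independent thinnings of the process.*

Our main observation is that a sufficiently thin fold becomes a Poisson cluster process once an independent Poisson cluster process is added to it. Convolution identities of this kind define quasi-infinitely divisible laws [Lindner et al., 2018], and Nehring et al. [2013] used them to construct low-density point processes from signed Lévy measures. Thinning lets us apply them at any density.

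Writing a dependent sum as a combination of independent sums goes back to Hoeffding [1963] and Janson [2004]. Our bounds have the form of the multiplier inequality of Han and Wellner [2019]. A Gaussian counterpart of (3) is the representation of sub-Gaussian vectors as sums of Gaussian vectors [Hua et al., 2026]. We are not aware of an earlier identity (3) for the models in Table 1. All proofs are in the Appendix.

## 2 Point Processes and Poisson Decompositions

### 2.1 Setup

Let $X$ be a point process on a bounded Borel set $A\subset\mathbb R^d$, with finite intensity measure $\nu(du)=\lambda(u)du$. We regard $X$ as a counting measure, possibly with multiple points. For a signed measure $\mu$, write $\mu(f)=\int f\,d\mu$ and $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu(f)|$. Function classes have a $\nu$-integrable envelope and are countable or separable in the supremum norm.

Let $M_m$ and $Q_m$ be the factorial moment and factorial cumulant measures of order $m$, and let $|Q_m|$ be the total variation measure. The thinning $X_{[t]}$ retains each point independently with probability $t$. In $V$-fold random thinning, $X=X_1+\cdots+X_V$ and each fold has the law of $X_{[1/V]}$. Throughout, $0<\gamma<1$, and $C_\gamma$ denotes a constant depending only on $\gamma$.

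### 2.2 Review: Poisson Empirical Processes

Let $\Pi_s$ be a Poisson process with intensity measure $s\nu$. Define

$$\omega(s;\mathcal F)=\mathbb E\|\Pi_s-s\nu\|_{\mathcal F},\qquad R_\gamma(\mathcal F)=\sup_{0<s\le1}s^{-\gamma}\,\omega(s;\mathcal F).$$

Bounds for i.i.d. samples control these quantities. For example, let $\mathbb G_k$ be the empirical process of $k$ draws from $\bar\nu=\nu/\nu(A)$. Conditioning on the number of points gives

$$R_{1/2}(\mathcal F)\le\nu(A)^{1/2}\Big\{\sup_k\mathbb E\|\mathbb G_k\|_{\mathcal F}+\|\bar\nu\|_{\mathcal F}\Big\}.$$

We also use the inequality of Bousquet [2002] in Poisson form. Let $P$ be a Poisson process with finite intensity measure $\mu$, and let $Z=\|P-\mu\|_{\mathcal F}$. If $|f|\le b$ and $\mu(f^2)\le\sigma^2$ on $\mathcal F$, then

$$\log\mathbb E e^{\xi(Z-\mathbb EZ)}\le(\sigma^2+2b\,\mathbb EZ)\,\frac{e^{\xi b}-1-\xi b}{b^2},\qquad \xi\ge0.\tag{4}$$

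This follows from the i.i.d. statement by binomial approximation for finite classes, followed by monotone convergence.

### 2.3 Poisson Decompositions

**Definition 2.1** (Poisson Decomposition). Let $a_j\in[0,1]$ be summable. The process $X$ has a *Poisson decomposition with weights* $(a_j)$ if, on an extension of the probability space,

$$X=\sum_j\varepsilon_jP_j\quad\text{almost surely},$$

where the signs $\varepsilon_j$ are deterministic and $P_j$ is a Poisson process with intensity measure $\mu_j\le a_j\nu$. The *cost* is $c_\gamma=\sum_ja_j^\gamma$.

No independence is required, and almost surely only finitely many $P_j$ are nonempty. Minkowski's inequality gives

$$\operatorname{Var}X(f)\le c_{1/2}^2\,\nu(f^2).\tag{5}$$

**Proposition 1.** *If $X$ has a Poisson decomposition, then every independent thinning of $X$, with any retention function $\pi:A\to[0,1]$, has one with the same weights.*

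Suppose that model (1) arises by thinning a stationary process, as it does for the usual inhomogeneous cluster and Cox models with bounded intensity. Then a single sequence of weights serves for all $\theta$, all $\eta$ and all covariate maps.

## 3 Decomposition by Random Thinning

### 3.1 Overview

The basic construction has three steps.

1. Split $X$ into $V$ folds, with $V$ proportional to the strength of the dependence.
2. Add to each fold an independent Poisson cluster process, chosen so that the sum is again a Poisson cluster process.
3. In both cluster processes, collect the $i$th point of every cluster. For each $i$, these points form a Poisson process.

Section 3.2 carries this out. Sections 3.3 and 3.4 treat two families whose cumulants can be too large for a direct application.

### 3.2 Processes with Summable Cumulants

**Assumption 1** (Factorial Growth of Cumulants). All moments of $X(A)$ are finite, and there is a $\kappa\ge0$ such that

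$$|Q_m|(B\times A^{m-1})\le(m-1)!\,\kappa^{m-1}\nu(B)\qquad\text{for all }m\ge2\text{ and Borel }B\subset A.$$

For stationary processes this is strong Brillinger mixing [Heinrich, 2016]. It strengthens the weak dependence condition of Lin and Kang [2024] by prescribing the growth in $m$. The constant $\kappa$ need not be small.

**Theorem 3.1** (Decomposition of a Fold). *Suppose Assumption 1 holds. Let $0<t\le1$ satisfy $4t\kappa\le1$, and put $\rho=t\kappa/(1-t\kappa)$. On an extension of the probability space,*

$$X_{[t]}=\Pi_t+\sum_{i\ge1}(P_i^+-P_i^-)\quad\text{almost surely}.\tag{6}$$

*Here $P_i^\pm$ are Poisson processes with intensity measures at most $2t\rho\,\nu$ for $i=1$ and at most $t\rho^{i-1}\nu$ for $i\ge2$. Consequently, $X$ has a Poisson decomposition whose weights depend only on $\kappa$, with*

$$c_{1/2}\le1+11\sqrt\kappa,\qquad c_\gamma\le C_\gamma(1+\kappa)^{1-\gamma}\quad\text{for every }\gamma.$$

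**Proposition 2.** *Assumption 1 is preserved, with the same $\kappa$, by restriction, independent thinning and independent superposition. It holds, with $\kappa$ independent of the window, for the following processes.*

1. *A stationary Poisson cluster process whose cluster size has an exponential moment. For a Neyman–Scott process with Poisson offspring, $\kappa$ is the mean cluster size.*
2. *A determinantal process with a continuous Hermitian kernel satisfying $\sup_u\int|K(u,v)|dv\le\kappa$.*
3. *A Gibbs process on $A$ with empty boundary condition, activity $\zeta(u)$ and pair potential $\Phi\ge0$, where $\sup\zeta\cdot\int(1-e^{-\Phi})<1/e$.*
4. *Any process with at most $b$ points, where $b\ge1$, with $\kappa=4b$.*

The order $\sqrt\kappa$ in Theorem 3.1 is optimal. For the Neyman–Scott process, $\operatorname{Var}X(A)/\nu(A)\to1+\kappa$ along large cubes, so (5) forces $c_{1/2}\ge\sqrt{1+\kappa}$.

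### 3.3 Determinantal Processes

For determinantal processes, no decay condition on the kernel is needed. The next theorem covers the sine process, for example.

**Theorem 3.2** (Determinantal Processes). *Let $X$ be the restriction to $A$ of a determinantal process on $\mathbb R^d$ with a continuous Hermitian kernel $0\le K\le I$. On an extension of the probability space,*

$$X_{[1/2]}=P+P'-\sum_{i\ge1}P_i,$$

*where $P$, $P'$ and $P_i$ are Poisson processes with intensity measures $\nu$, $\nu/2$ and $2^{-i}\nu$. Hence $X$ has a Poisson decomposition with universal weights, $c_{1/2}<9$, and $c_\gamma<\infty$ for every $\gamma$.*

### 3.4 Log-Gaussian Cox and Related Processes

The counts of a log-Gaussian Cox process have no exponential moments, so Assumption 1 fails. We apply Theorem 3.1 to the terms of a finite-range expansion instead. A random measure is *$r$-dependent* if its restrictions to any two sets at distance greater than $r$ are independent.

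**Assumption 2** (Finite-Range Expansion). The process $X$ is the restriction to $A$ of an independent thinning of a stationary point process $Y$ with positive intensity. Moreover, $Y=\sum_{k\ge0}D_k$, where $D_k$ is a stationary, $r_k$-dependent, integer-valued signed measure with $r_k\ge1$. There are summable numbers $\delta_k$, numbers $s_k\ge1$ and constants $B_p$ such that

$$\mathbb E\Big[|D_k|([0,1]^d)\;|D_k|([-3r_k,3r_k]^d)^p\Big]\le B_p\,\delta_k s_k^p,\qquad p=0,1,2,\dots$$

Roughly, $\delta_k$ is the intensity of the $k$th correction, and $s_k$ is the number of corrected points within range of one of them.

**Theorem 3.3.** *Suppose Assumption 2 holds and $\sum_k\delta_k^\gamma s_k^{1-\gamma}<\infty$. Then $X$ has a Poisson decomposition with $c_\gamma<\infty$. Its weights depend neither on $A$ nor on the retention function.*

**Corollary 3.4** (Log-Gaussian Cox Processes). *Let $X$ be a Cox process driven by $\lambda(u)e^{G(u)}/\mathbb Ee^{G(u)}$, with $\lambda$ bounded. Suppose $G$ is the convolution of Gaussian white noise with a kernel $\chi\in L^2$, and $\|\chi1_{\{|u|>r\}}\|_2=O(r^{-\beta})$ for some $\beta>0$. Then the conclusion of Theorem 3.3 holds for every $\gamma>\max(0,1-\beta/d)$.*

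Matérn covariances, including the exponential, allow every $\beta$. The condition $\beta>d/2$ for $\gamma=1/2$ is sharp. Indeed, $\chi(u)=(1+|u|)^{-d}$ has $\beta=d/2$ and a nonnegative covariance with infinite integral. For constant $\lambda$ this gives $\operatorname{Var}X(A)/\nu(A)\to\infty$ along cubes, which is incompatible with (5).

## 4 Theory

### 4.1 Maximal and Deviation Inequalities

**Theorem 4.1** (Transfer of Maximal Inequalities). *Suppose $X$ has a Poisson decomposition with weights $(a_j)$. For every class $\mathcal F$,*

$$\mathbb E\|X-\nu\|_{\mathcal F}\le\sum_j\omega(a_j;\mathcal F)\le\sum_j\min\{\omega(1;\mathcal F),\,a_j^\gamma R_\gamma(\mathcal F)\}\le c_\gamma R_\gamma(\mathcal F).\tag{7}$$

*Under Assumption 1 the comparison is two-sided. With $L=C_\gamma(1+\kappa)^{1-\gamma}$,*

$$L^{-1}R_\gamma(\mathcal F)\le\sup_{0<s\le1}s^{-\gamma}\,\mathbb E\|X_{[s]}-s\nu\|_{\mathcal F}\le L\,R_\gamma(\mathcal F).\tag{8}$$

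Thus, under Assumption 1, the thinnings of $X$ and of a Poisson process obey the same power-type maximal inequalities, up to constants.

Asymptotic equicontinuity, the main step in a Donsker theorem, also transfers. Consider processes $X_n$ with common weights and $c_\gamma<\infty$. Dominated convergence in (7) gives, for any scale $b_n$,

$$R_\gamma(\mathcal F_n)=O(b_n)\ \text{ and }\ \omega(1;\mathcal F_n)=o(b_n)\quad\Longrightarrow\quad\mathbb E\|X_n-\nu_n\|_{\mathcal F_n}=o(b_n).\tag{9}$$

**Theorem 4.2** (Talagrand-Type Inequality). *Suppose Assumption 1 holds, and $|f|\le b$ and $\nu(f^2)\le\sigma^2$ on $\mathcal F$. For every $x>0$, with probability at least $1-e^{-x}$,*

$$\|X-\nu\|_{\mathcal F}\le C_\gamma\Big\{(1+\kappa)^{1-\gamma}R_\gamma(\mathcal F)+\sigma\sqrt{(1+\kappa)x}+(1+\kappa)\,b\,x\Big\}.$$

In all three terms, dependence acts as a division of the sample size by $1+\kappa$. No factor $\log\nu(A)$ appears, unlike in the Markov chain inequality of Adamczak [2008]. The deviation is measured from a multiple of the Poisson complexity, rather than from the mean of the supremum.

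### 4.2 Sharpness of the Cumulant Condition

**Theorem 4.3.** *Let $(\kappa_m)$ be any positive sequence tending to infinity, and fix $\gamma$ and $R<\infty$. There are a Cox process with unit intensity on a bounded window and a finite class $\mathcal F$ such that*

$$|Q_m|(B\times A^{m-1})\le(m-1)!\,\kappa_m^{m-1}\nu(B)\quad\text{for all }m\ge2\text{ and all }B,$$

*but $\mathbb E\|X-\nu\|_{\mathcal F}>R\cdot R_\gamma(\mathcal F)$.*

So the constant $\kappa$ cannot be replaced by a divergent sequence, however slowly it grows. In particular, bounds on finitely many cumulants do not control the cost of a decomposition.

### 4.3 Convergence Rate of the Estimated Intensity

Write $n=|A|$ and $\|f\|_n^2=n^{-1}\int_Af^2du$. Let $\mathcal G$ be a class of functions from $A$ to $[-b,b]$ that contains $g^*=\log\lambda$. Let $\hat g$ maximize the pseudo-log-likelihood $X(g)-\int_Ae^g$ over $\mathcal G$. Define

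$$\mathcal G(\delta)=\{t(g-g^*):g\in\mathcal G,\ 0\le t\le1,\ \|t(g-g^*)\|_n\le\delta\}.$$

**Theorem 4.4** (Poisson Rates). *Suppose $X$ has a Poisson decomposition with $c_\gamma<\infty$. Let $\epsilon_m=K_0m^{-(1-\gamma)/2}$, and suppose*

$$\omega\big(m/n;\mathcal G(\epsilon_m)\big)\le m\epsilon_m^2\qquad\text{for }0<m\le n.\tag{10}$$

*Then $\mathbb E\|\hat g-g^*\|_n\le(1+2e^bc_\gamma)\,\epsilon_n$.*

Condition (10) is the usual fixed-point condition for the rate $\epsilon_m$ with Poisson data of size $m$. It does not involve the dependence in $X$.

As an example, take model (1) with $\theta$ in a compact set and $\eta$ in a Hölder ball of order $l>q/2$ on a cube in $\mathbb R^q$. Suppose the log-intensity is bounded and Lipschitz in $(\theta,\eta)$. The bracketing inequality [van der Vaart and Wellner, 1996, Lemma 3.4.2] gives

$$\omega(m/n;\mathcal G(\delta))\le C\big(\sqrt m\,\delta^{1-q/(2l)}+\delta^{-q/l}\big)$$

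for bounded $\delta$, and trivially $\omega\le Cm$. Hence (10) holds with $\gamma=q/(2l+q)$ and $K_0$ large. Whenever this $\gamma$ is allowed in Table 1, the log-intensity is estimated at the classical rate $n^{-l/(2l+q)}$. The covariates need not have a density.

### 4.4 Asymptotic Normality for General Links

Consider model (1) on windows $A_n$ of volume $n\to\infty$. Let $g_\theta=\log\Psi\{\tau_\theta(y),\eta^*_\theta(z)\}$ be the log-intensity along the least favorable curve of Lin and Kang [2024], and put $\psi=\partial_\theta g_\theta|_{\theta^*}$. We use only that this curve satisfies $\eta^*_{\theta^*}=\eta^*$ and

$$\int_{A_n}\psi\;\partial_\eta\Psi\{\tau_{\theta^*}(y),\eta^*(z)\}\;h(z)\,du=0\quad\text{for all bounded }h.\tag{11}$$

Let $S_n=\int_{A_n}\psi\psi^\top\lambda\,du$ and $\Sigma_n=\operatorname{Var}X(\psi)$, with sums over $X$ restricted to $A_n$.

Fix $V\ge1$. For fold $v$, an estimated curve $\hat\eta_\theta$ defines $\hat g_\theta$ and $\hat\psi$ in the same way. Let $\hat\theta^{(v)}$ solve

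$$U_v(\theta):=X_v(\partial_\theta\hat g_\theta)-V^{-1}\int_{A_n}\partial_\theta\hat g_\theta\,e^{\hat g_\theta}du=0,$$

and let $\hat\theta$ be the average of the $\hat\theta^{(v)}$.

**Assumption 3.** The following hold for every fold.

1. (*Smoothness*) The true and estimated nuisance functions take values in a compact interval on which $\partial_\eta\Psi$ and $\partial^2_\eta\Psi$ are bounded. Near $\theta^*$, the function $g_\theta$ and its first two derivatives in $\theta$ are bounded and continuous in $\theta$, uniformly in $u$ and $n$.
2. (*Nonsingularity*) The eigenvalues of $S_n/n$ are bounded away from zero.
3. (*Consistency*) We have $\hat\theta^{(v)}\to_p\theta^*$. For $i=0,1,2$, we have $\partial_\theta^i(\hat g_\theta-g_\theta)\to_p0$ uniformly in $u$ and in $\theta$ near $\theta^*$.
4. (*Rates*) Both $\|\hat\eta_{\theta^*}(z)-\eta^*(z)\|_n$ and $\|\hat\psi-\psi\|_n$ are $o_p(n^{-1/4})$.
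5. (*Poisson complexity*) With probability tending to one, the coordinates of $\hat\psi-\psi$ lie in deterministic classes $\mathcal F_n$ with $R_\gamma(\mathcal F_n)=O(\sqrt n)$ and $\omega(1;\mathcal F_n)=o(\sqrt n)$.

**Theorem 4.5.** *Suppose the restrictions of $X$ to the windows $A_n$ have Poisson decompositions with common weights and $c_\gamma<\infty$ for some $\gamma\le1/2$. Suppose also that (11) and Assumption 3 hold. Then*

$$\hat\theta-\theta^*=S_n^{-1}(X-\nu)(\psi)+o_p(n^{-1/2}).$$

*If the eigenvalues of $\Sigma_n/n$ are bounded away from zero and $X(\psi)$ satisfies the central limit theorem, then $\Sigma_n^{-1/2}S_n(\hat\theta-\theta^*)\to_dN(0,I)$. That central limit theorem is automatic if Assumption 1 holds with a fixed $\kappa$.*

This covers the non-Poisson, non-log-linear case left open by Lin and Kang [2024], at the price of our dependence conditions and condition 5. Given condition 4, condition 5 holds if $\hat\psi$ ranges over a fixed, uniformly bounded class of functions of the covariates with a finite uniform entropy integral.

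## 5 Discussion

Thinning does not give independent folds outside the Poisson case. Under Assumption 1, it does reduce each fold to a Poisson process plus a rapidly convergent signed series of Poisson corrections. Together with the variants for determinantal and log-Gaussian Cox processes, this makes Poisson maximal inequalities available for the models in Table 1, with arbitrary function classes and covariate maps.

The decomposition depends on the law of $X$, so it is a tool for analysis rather than an algorithm to run on data. It controls subadditive functionals and gives no guarantee for a learner of unrestricted complexity. We make no claim about efficiency. We do not know whether absolute regularity at a polynomial rate is enough for a decomposition with finite cost.

## Appendix: Proofs

We repeatedly use the transfer theorem [Kallenberg, 2002, Theorem 6.10]. If $Z$ has the same law as $F(W)$, with $W$ in a standard Borel space, then on an extension there is a copy $W'$ of $W$ with $Z=F(W')$ almost surely. Countably many such extensions can be made simultaneously, by taking them conditionally independent. In particular, decompositions of the terms of a signed sum can be concatenated.

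### A.1 Proof of Proposition 1

Write $X+\sum_{\varepsilon_j=-1}P_j=\sum_{\varepsilon_j=1}P_j$. Both sides have finitely many points. Choose a measurable bijection that pairs each point on the left with a point at the same location on the right. Retain each pair independently, with probability $\pi(u)$ at location $u$.

The identity still holds. No pair contains two points of the same process, so each process has been thinned independently. The thinned $P_j$ is Poisson with intensity $\pi\mu_j\le a_j\pi\nu$. ∎

### A.2 Proof of Theorem 3.1

*Step 1: the generating functional.* The moment–cumulant formula gives

$$\sum_{m\ge0}\frac{x^m}{m!}M_m(A^m)\le\exp\Big\{\nu(A)\sum_{m\ge1}\frac{\kappa^{m-1}x^m}{m}\Big\}<\infty\qquad\text{if }0\le x\kappa<1.$$

Therefore $\mathbb E\prod_{u\in X}(1+h(u))=\exp\sum_{m\geq1}Q_m(h^{\otimes m})/m!$ whenever $\kappa\|h\|_\infty<1$. For measurable $f:A\to[0,1]$, take $h=t(f-1)$ to obtain

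$$\log\mathbb E\prod_{u\in X_{[t]}}f(u)=t\nu(f-1)+\sum_{m\ge2}\frac{t^m}{m!}Q_m\big((f-1)^{\otimes m}\big).$$

Expand the tensor power, using the symmetry of $Q_m$ and $\sum_{j=0}^m\binom mj(-1)^{m-j}=0$. This gives

$$\log\mathbb E\prod_{u\in X_{[t]}}f(u)=t\nu(f-1)+\sum_{j\ge1}\int_{A^j}(f^{\otimes j}-1)\,dJ_j,\tag{12}$$

where $J_j$ is the symmetric signed measure

$$J_j=\sum_{m\ge\max(j,2)}\frac{(-1)^{m-j}t^m}{j!\,(m-j)!}\,Q_m(\cdot\times A^{m-j}).$$

By Assumption 1, each one-dimensional marginal of $|J_j|$ is at most $w_j\nu$, where

$$w_j=\frac tj\sum_{m\ge\max(j,2)}\binom{m-1}{j-1}(t\kappa)^{m-1}.$$

Since $\rho\le1/3$, we have

$$w_1=t\rho,\qquad w_j=\frac tj(1+\rho)\rho^{j-1}\le\frac23\,t\rho^{j-1}\quad(j\ge2).\tag{13}$$

The $w_j$ are summable, which justifies the rearrangement in (12).

*Step 2: two cluster processes.* Let $J_j=J_j^+-J_j^-$ be the Jordan decomposition. For each sign, take independent Poisson processes on $A^j$, $j\geq 1$, with intensities $J_j^\pm$. Let $N^\pm$ be the point process formed by all coordinates of all these tuples. Its log generating functional is $\sum_j\int(f^{\otimes j}-1)\,dJ_j^\pm$. Generating functionals determine laws, so (12) yields

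$$X_{[t]}+N^-\overset{d}{=}\Pi_t+N^+,\tag{14}$$

with independent summands on each side. By transfer, we may construct $\Pi_t$ and the tuples of $N^+$ so that (14) holds almost surely.

*Step 3: splitting the clusters.* Let $P_i^\pm$ consist of the $i$th coordinates of the tuples of length at least $i$. By the mapping and superposition theorems, $P_i^\pm$ is Poisson with intensity at most $\sum_{j\ge i}w_j\,\nu$. By (13), this is at most $2t\rho\nu$ for $i=1$ and at most $t\rho^{i-1}\nu$ for $i\ge2$. Since $N^\pm=\sum_iP_i^\pm$, we obtain (6).

*Step 4: adding the folds.* Take $V=\max(1,\lceil4\kappa\rceil)$ and apply (6) to each fold with $t=1/V$. The cost is

$$c_\gamma=V^{1-\gamma}\{1+r_\gamma(\rho)\},\qquad r_\gamma(\rho)=2(2\rho)^\gamma+\frac{2\rho^\gamma}{1-\rho^\gamma}.\tag{15}$$

As $V\le1+4\kappa$ and $\rho\le1/3$, the general bound follows. For $\gamma=1/2$, we have $r_{1/2}(\rho)\le7.6\sqrt\rho$ and $V\rho\le4\kappa/3$. Hence $c_{1/2}\le1+2\sqrt\kappa+8.8\sqrt\kappa$. ∎

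### A.3 Proof of Proposition 2

Thinning multiplies $Q_m$ by $\pi^{\otimes m}$, restriction is a special case, and cumulants add under independent superposition. This proves the first statement.

*Part 1.* If $S$ is the cluster size, then $Q_m\ge0$ and

$$Q_m(B\times(\mathbb R^d)^{m-1})=\frac{\mathbb E[S(S-1)\cdots(S-m+1)]}{\mathbb ES}\,\nu(B).$$

The numerator is at most $m!\,x^{-m}\mathbb E(1+x)^S$, which is finite for small $x>0$. For Poisson $S$, the ratio equals $(\mathbb ES)^{m-1}$.

*Part 2.* Up to sign, the density of $Q_m$ is a sum of $(m-1)!$ cyclic products of $K$. By Schur's test, the operator with kernel $|K|$ has norm at most $\kappa$. The absolute integral of each product, with $u$ fixed, is therefore at most

$$\kappa^{m-2}\int|K(u,v)|^2dv\le\kappa^{m-2}\|K\|K(u,u)\le\kappa^{m-1}K(u,u).$$

*Part 3.* Put $x=\sup\zeta\cdot\int(1-e^{-\Phi})$. The Mayer expansion and the tree-graph bound [Ruelle, 1969, Chapter 4] bound the density of $|Q_m|(\cdot\times A^{m-1})$ by

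$$\zeta(u)\sum_{N\ge m}\frac{N^{N-2}x^{N-1}}{(N-m)!}\le\zeta(u)\,(m-1)!\,\frac{(ex)^{m-1}}{(1-ex)^m}.$$

Here we used $N^{N-2}\le e^{N-1}(N-1)!$. Also $\lambda(u)=\zeta(u)\,\mathbb E\prod_{v\in X}e^{-\Phi(u-v)}\ge(1-x)\zeta(u)$. So $\kappa=ex/\{(1-x)(1-ex)^2\}$ works.

*Part 4.* Write $Q_m$ as a sum over partitions of products of moment measures, and take absolute values. Separating the block that contains the first index gives

$$\sum_{m\ge1}\frac{t^{m-1}}{(m-1)!}|Q_m|(B\times A^{m-1})\le\mathbb E\big[X(B)(1+t)^{X(A)-1}\big]\sum_{k\ge0}\big\{\mathbb E(1+t)^{X(A)}-1\big\}^k.$$

At $t=1/(4b)$, the right side is at most $e^{1/4}(2-e^{1/4})^{-1}\nu(B)\le2\nu(B)$. The first term on the left is $\nu(B)$, so every other term is at most $\nu(B)$. ∎

### A.4 Proof of Theorem 3.2

We use Watanabe's theorem: a marked point process in time, without simultaneous points, is Poisson if its conditional intensity in some filtration is deterministic [Daley and Vere-Jones, 2008, Chapter 14]. The conditional kernels below also appear in Claeys and Glesner [2023].

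*Step 1: revealing the points in random order.* Give the points independent uniform times in $[0,1]$, and realize $X_{[t]}$ as the points that have arrived by time $t$. Restrict $K$ to $A$, so that $\lambda(u)=K(u,u)$. For $t\le1/2$, put $K_t=K(I-tK)^{-1}$. If $\mathbf x$ is the set of arrivals before time $t$, let

$$H_t(u,v)=K_t(u,v)-K_t(u,\mathbf x)K_t(\mathbf x,\mathbf x)^{-1}K_t(\mathbf x,v),\qquad\lambda_t(u)=H_t(u,u).$$

Since $X_{[t]}$ is determinantal with kernel $tK$, the timed process on $[0,t]$ has Janossy density $\det(I-tK)\det K_t(\mathbf x,\mathbf x)$. An arrival at $u$ multiplies this density by $\lambda_t(u)$. Between arrivals its logarithmic derivative is $-\int_A\lambda_t$, because $\partial_tK_t=K_t^2$. Thus $\lambda_t$ is the conditional intensity of the arrivals.

Define

$$b_t(v)=\int_A|H_t(u,v)|^2du,\qquad e_t(u,v)=|H_t(u,v)|^2/\lambda_t(u),$$

with $0/0=0$. We have $0\le H_t\le K_t\le K/(1-t)$ as kernels, and $b_t\le\|H_t\|\lambda_t$. It follows that

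$$\lambda_t\le2\lambda,\qquad(\tfrac12-t)b_t\le\tfrac12\lambda_t\le\lambda,\qquad m_t(u):=(\tfrac12-t)\int_Ae_t(u,v)\,dv\le\tfrac12.\tag{16}$$

Differentiating the definition of $H_t$ gives $\partial_tH_t=H_t^2$ between arrivals, so $\partial_t\lambda_t=b_t$. An arrival at $u$ lowers $\lambda_t$ by $e_t(u,\cdot)$. Integrating over $[0,1/2]$ gives the pathwise identity

$$\Lambda=\tfrac12\lambda+B-D,\tag{17}$$

where

$$\Lambda=\int_0^{1/2}\lambda_t\,dt,\qquad B=\int_0^{1/2}(\tfrac12-t)b_t\,dt,\qquad D=\sum_{\text{arrivals }(t,u),\ t\le1/2}(\tfrac12-t)\,e_t(u,\cdot).$$

*Step 2: completing the fold.* Using an independent Poisson random measure, add points at the predictable rate $2\lambda-\lambda_t$. By Watanabe's theorem, the locations of the original and added points form a Poisson process $P$ with intensity $\lambda$. So $X_{[1/2]}+Z=P$, where $Z$ is a Cox process driven by $\lambda-\Lambda$.

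*Step 3: decomposing the added points.* At each arrival $(t,u)$, generate a Poisson cluster with intensity $(\frac12-t)e_t(u,\cdot)$, listed in random order. The $i$th points of these clusters have conditional intensity

$$q_{i,t}(v)=(\tfrac12-t)\int_A|H_t(u,v)|^2\,\frac{\mathbb P\{\mathrm{Poisson}(m_t(u))\ge i\}}{m_t(u)}\,du.$$

We have $\sum_iq_{i,t}=(\frac12-t)b_t$. Since $\mathbb P\{\mathrm{Poisson}(m)\ge i\}\le m^i$, (16) gives $q_{i,t}\le2^{1-i}\lambda$.

For each $i$, independently add points at rate $2^{1-i}\lambda-q_{i,t}$. By Watanabe's theorem, the resulting locations form a Poisson process $P_i$ with intensity $2^{-i}\lambda$. Given the timed arrivals, $\sum_iP_i$ is Poisson with intensity $D+\lambda-B$. By (17), this equals $(\lambda-\Lambda)+\lambda/2$.

Hence $\sum_iP_i$ has the law of $Z+P'$, where $P'$ is an independent Poisson process with intensity $\lambda/2$. By transfer we may take $\sum_iP_i=Z+P'$ almost surely, which proves the identity. Adding two folds gives

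$$c_\gamma=2\{1+2^{-\gamma}+(2^\gamma-1)^{-1}\},$$

which is less than $9$ at $\gamma=1/2$. ∎

### A.5 Proofs of Theorem 3.3 and Corollary 3.4

*Theorem 3.3.* By Proposition 1, it suffices to decompose $Y$ on $A$. Let $\lambda_0$ be its intensity. Fix $k$, and let $Z$ be the positive or negative part of $D_k$.

Partition $\mathbb R^d$ into cubes of side $2r_k$, and assign $2^d$ colors according to the parities of their indices. The restrictions of $Z$ to cubes of one color are independent. For each color and each $b\in\{1,2,4,\dots\}$, set

$$Z_b=\sum_{\text{cubes }I\text{ of that color}}1\{b/2<Z(I)\le b\}\,Z|_{I\cap A}.$$

These pieces sum to $Z|_A$. By Proposition 2, $Z_b$ satisfies Assumption 1 with $\kappa=4b$.

Every point $u$ of $Z_b$ satisfies $Z(u+[-2r_k,2r_k]^d)>b/2$. The points of $Z$ with this property form a stationary process. By Assumption 2 and Markov's inequality, its intensity satisfies

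$$\delta_{k,b}\le\delta_k\min\{B_0,\,B_p(2s_k/b)^p\}.$$

Theorem 3.1 therefore decomposes $Z_b$ with cost at most $C_\gamma b^{1-\gamma}(\delta_{k,b}/\lambda_0)^\gamma$, when weights are measured relative to $\lambda_0du$. Choose $p>1/\gamma$. The sum over dyadic $b$ is then at most $C\delta_k^\gamma s_k^{1-\gamma}$, with $C$ independent of $k$ and $A$.

Concatenate over colors, signs and $k$. The weights do not depend on $A$ and their total cost is finite. Finitely many may exceed one, and we split those Poisson processes into finitely many independent pieces. ∎

*Corollary 3.4.* Since $\lambda$ is bounded, $X$ is a thinning of a stationary Cox process $Y$ driven by $ce^G$ for some constant $c$. Define $G_k$ from the same noise with kernel $\chi1_{\{|u|\le2^k\}}$. Realize $Y$ and $Y_k$ as the projections of the points of one unit Poisson process on $\mathbb R^d\times[0,\infty)$ that lie below $ce^G$ and $ce^{G_k}$.

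Put $D_0=Y_0$ and $D_k=Y_k-Y_{k-1}$. Then $D_k$ is stationary and $2^{k+1}$-dependent. Gaussian moment bounds give $\|e^{G(u)}-e^{G_k(u)}\|_{L^p}\le C_p2^{-k\beta}$. By the Borel–Cantelli lemma, $Y=\sum_kD_k$ on bounded sets.

The process $|D_k|$ is Cox, with a driving intensity $\Delta_k$ that satisfies $\|\Delta_k(u)\|_{L^p}\le C_p2^{-k\beta}$. For $I\subset I'$, the Mecke formula and Poisson moment bounds give

$$\mathbb E\big[|D_k|(I)\,|D_k|(I')^p\,\big|\,\Delta_k\big]\le C_p\Big(\int_I\Delta_k\Big)\Big(1+\int_{I'}\Delta_k\Big)^p.$$

By the Hölder and Minkowski inequalities, Assumption 2 holds with $\delta_k=2^{-k\beta}$ and $s_k=1+2^{k(d-\beta)}$. The series $\sum_k\delta_k^\gamma s_k^{1-\gamma}$ converges when $\gamma>\max(0,1-\beta/d)$. ∎

### A.6 Proof of Theorem 4.1

Taking expectations in the decomposition gives $\nu=\sum_j\varepsilon_j\mu_j$. Hence

$$\|X-\nu\|_{\mathcal F}\le\sum_j\|P_j-\mu_j\|_{\mathcal F}.$$

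Add to $P_j$ an independent Poisson process with intensity $a_j\nu-\mu_j$. Jensen's inequality gives $\mathbb E\|P_j-\mu_j\|_{\mathcal F}\le\omega(a_j;\mathcal F)$. The same argument shows that $\omega$ is increasing in $s$, and (7) follows. By Proposition 1, $\mathbb E\|X_{[s]}-s\nu\|_{\mathcal F}\le\sum_j\omega(sa_j;\mathcal F)$, which gives the upper bound in (8).

For the lower bound, choose an integer $V\ge\max(1,4\kappa)$ with $V\le C_\gamma(1+\kappa)$ and $r_\gamma(\kappa/(V-\kappa))\le1/2$, where $r_\gamma$ is defined in (15). Put

$$R'=\sup_{0<s\le1/V}s^{-\gamma}\omega(s;\mathcal F).$$

This is finite because $\omega(s;\mathcal F)\le2s\nu(F)$ for an envelope $F$. For $s\le1/V$, solve (6) for $\Pi_s$. All correction weights are at most $s$, so

$$\omega(s;\mathcal F)\le\mathbb E\|X_{[s]}-s\nu\|_{\mathcal F}+\tfrac12s^\gamma R'.$$

Thus $R'$ is at most twice the middle term of (8). Finally, $\omega(s;\mathcal F)\le V\omega(s/V;\mathcal F)$ gives $R_\gamma(\mathcal F)\le V^{1-\gamma}R'$. ∎

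### A.7 Proof of Theorem 4.2

Take $V=\max(2,\lceil4\kappa\rceil)$ and $t=1/V$, and write $R=R_\gamma(\mathcal F)$. Apply convexity over the folds, and then Jensen's inequality in (14). For $\xi>0$,

$$\mathbb Ee^{\xi\|X-\nu\|_{\mathcal F}/V}\le\mathbb Ee^{\xi\|X_{[t]}-t\nu\|_{\mathcal F}}\le\mathbb Ee^{\xi\|\Pi_t+N^+-\mathbb E(\Pi_t+N^+)\|_{\mathcal F}}\le\prod_{j\ge1}\mathbb Ee^{\xi Z_j}.$$

Here $Z_j$ is the seminorm of the centered contribution of the tuples of length $j$, with $\Pi_t$ included in $j=1$. The $Z_j$ are independent.

By (13), each coordinate of these tuples has intensity at most $\bar w_j\nu$, where $\bar w_j=4t3^{-j}\le1$. So $\mathbb EZ_j\le jR\bar w_j^\gamma$. The functions $f(u_1)+\cdots+f(u_j)$ are bounded by $jb$, and their squares have integral at most $j^2\bar w_j\sigma^2$ against the intensity of the tuples. Apply (4) on $A^j$, with $e^x-1-x\le x^2e^x/2$, to get

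$$\log\mathbb Ee^{\xi Z_j}\le\xi jR\bar w_j^\gamma+\tfrac12\xi^2j^2e^{\xi jb}\big(\bar w_j\sigma^2+2bR\bar w_j^\gamma\big).$$

For $\xi\le\gamma/(2b)$, the sum over $j$ is at most $C_\gamma(\xi Rt^\gamma+\xi^2t\sigma^2)$, since $e^{1/2}<3$. By Markov's inequality, with probability at least $1-e^{-x}$,

$$\|X-\nu\|_{\mathcal F}\le C_\gamma(V^{1-\gamma}R+\xi\sigma^2)+Vx/\xi.$$

Choose $\xi=\min\{\gamma/(2b),\sqrt{Vx}/\sigma\}$. ∎

### A.8 Proof of Theorem 4.3

Let $\alpha=\min(1/4,\inf_m\kappa_m)>0$. Fix an integer $T\ge2$, choose $k\ge1$ such that $\kappa_m\ge4T$ for $m>k$, and put $N=Tk$. Let $A$ be a union of $N$ disjoint unit cubes.

Choose $v_1,\dots,v_N\in\mathbb F_2^D$ greedily so that any $k$ of them are linearly independent. This is possible with $2^D\le2\sum_{j\le k}\binom Nj\le2(eT)^k$. For $W$ uniform on $\mathbb F_2^D$, set $\sigma_i=(-1)^{\langle W,v_i\rangle}$. Then $\mathbb E\prod_{i\in S}\sigma_i$ is zero or one, and it is zero if $1\le|S|\le k$. Let $X$ be the Cox process with driving intensity $1+\alpha\sigma_i$ on the $i$th cube.

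*Cumulants.* Let $h_i$ be the integral of $h$ over the $i$th cube. Then

$$\log\mathbb E\prod_{u\in X}(1+h(u))=\sum_ih_i+\sum_i\log\cosh(\alpha h_i)+\log(1+F),$$

where $F$ is a sum of products $\prod_{i\in S}\tanh(\alpha h_i)$ over certain sets with $|S|>k$. The cumulant densities are the partial derivatives of this function at zero.

Suppose a power series has a coefficientwise majorant whose first partial derivatives at $(t,\dots,t)$ are at most $M$. Its contribution to $|Q_m|(B\times A^{m-1})$ is then at most $(m-1)!\,t^{1-m}M\nu(B)$.

For the second term, use the majorant $-\sum_i\log\cos(\alpha h_i)$ with $t=1/\alpha$ and $M=\alpha\tan1\le1/2$.

For the third term, use $-\log(1-\bar F)$, where $\bar F=\sum_{|S|>k}\prod_{i\in S}\tan(\alpha h_i)$. At $t=1/(4T)$, we have $\tan(\alpha t)\le1/(8T)$. Also $\binom Nj\le(eT)^j$ for $j\ge k$. Hence

$$\bar F\le\sum_{j>k}(e/8)^j<\tfrac15,\qquad\partial_i\bar F\le\alpha\sec^2(\alpha t)\sum_{j\ge k}(e/8)^j<\tfrac15,$$

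and $M=1/2$ again works. The third term contributes only when $m>k$. Therefore

$$|Q_m|(B\times A^{m-1})\le\tfrac12(m-1)!\big\{\alpha^{m-1}+1_{\{m>k\}}(4T)^{m-1}\big\}\nu(B)\le(m-1)!\,\kappa_m^{m-1}\nu(B).$$

*Suprema.* Let $\mathcal F$ be the set of possible sign functions $\sigma$. Then

$$\mathbb E\|X-\nu\|_{\mathcal F}\ge\mathbb E(X-\nu)(\sigma)=\alpha N.$$

The difference of two independent copies of $\Pi_s$ is a copy of $\Pi_{2s}$ with independent signs. Symmetrization and the sub-Gaussian maximal inequality give

$$\omega(s;\mathcal F)\le2\sqrt{sN\log(2|\mathcal F|)}\le2N\sqrt{s\epsilon},\qquad\epsilon=\log(4eT)/T.$$

Also $\omega(s;\mathcal F)\le2sN$. Together these give $R_\gamma(\mathcal F)\le2N\epsilon^{\min(1/2,1-\gamma)}$. Let $T\to\infty$. ∎

### A.9 Proof of Theorem 4.4

For $s\le1$ we have $\epsilon_n\le\epsilon_{sn}$. So (10) gives $\omega(s;\mathcal G(\epsilon_n))\le s^\gamma n\epsilon_n^2$. By (7), $Z=\|X-\nu\|_{\mathcal G(\epsilon_n)}$ has mean at most $c_\gamma n\epsilon_n^2$.

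Put $f=\hat g-g^*$. Comparing the pseudo-log-likelihood at $\hat g$ and $g^*$ gives

$$(X-\nu)(f)\ge\int_A\big(e^{\hat g}-e^{g^*}-fe^{g^*}\big)\ge\tfrac12e^{-b}n\|f\|_n^2.$$

If $\|f\|_n>\epsilon_n$, then $\epsilon_nf/\|f\|_n\in\mathcal G(\epsilon_n)$, so the left side is at most $Z\|f\|_n/\epsilon_n$. In all cases, $\|f\|_n\le\epsilon_n+2e^bZ/(n\epsilon_n)$. Take expectations. ∎

### A.10 Proof of Theorem 4.5

Write $\bar X_v=X_v-\nu/V$. Then

$$U_v(\theta^*)=\bar X_v(\psi)+\bar X_v(\hat\psi-\psi)-V^{-1}\int_{A_n}\hat\psi\,(e^{\hat g_{\theta^*}}-\lambda)\,du.$$

By Proposition 1, the first term is $O_p(\sqrt n)$ by (5), and the second is $o_p(\sqrt n)$ by (9) and condition 5.

Let $\Delta=\hat\eta_{\theta^*}(z)-\eta^*(z)$. Then $e^{\hat g_{\theta^*}}-\lambda=\partial_\eta\Psi\,\Delta+O(\Delta^2)$. By (11) and condition 4, the third term is

$$O\big(n\|\Delta\|_n^2+n\|\hat\psi-\psi\|_n\|\Delta\|_n\big)=o_p(\sqrt n).$$

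Since $X_v(A_n)=O_p(n)$, conditions 1 and 3 give

$$\partial_\theta U_v(\theta)=\bar X_v(\partial^2_\theta g_{\theta^*})-S_n/V+o_p(n)=-S_n/V+o_p(n),$$

uniformly on the segment from $\theta^*$ to $\hat\theta^{(v)}$. The last step uses (5). Integrating along the segment and using condition 2,

$$\hat\theta^{(v)}-\theta^*=VS_n^{-1}\bar X_v(\psi)+o_p(n^{-1/2}).$$

Averaging over $v$ proves the expansion, and Slutsky's theorem gives the Normal limit.

Under Assumption 1, the $m$th cumulant of a bounded linear statistic is a finite sum of integrals of bounded functions against $Q_1,\dots,Q_m$. It is therefore $O(n)$. After standardization, all cumulants of order at least three tend to zero. The method of moments and the Cramér–Wold device give the central limit theorem. ∎
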